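# The Least Favorable Local Alternative in Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

When some patients have no unique best second-stage treatment, the limiting distribution of a first-stage Q-learning coefficient depends on a local parameter that cannot be estimated. The adaptive confidence interval of Laber et al. (2011) takes a pathwise supremum over this parameter. We ask which of its values is actually worst for two-sided coverage. For Wald-type intervals, the worst case keeps the ties among patients whose regression weights have one sign and breaks the ties among those of the other sign. The resulting bound allows arbitrary correlations, continuous covariates and any number of treatments. It is sharp whenever the model lets the two groups vary separately. We obtain the smallest valid critical value, a uniformly valid interval, and a criterion for when the normal quantile needs no correction. In a balanced trial with two options at each stage, the ordinary Wald interval is valid, while the adaptive interval is about 25% wider under the null. The proofs rest on a new inequality for Lipschitz functions of a Gaussian vector.

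## 1 Introduction

Q-learning estimates a dynamic treatment regime by a backward sequence of regressions, with a maximization between each regression and the next. If several second-stage treatments are optimal for a positive fraction of patients, the first-stage coefficients are generally nonregular (Robins 2004; Hirano and Porter 2012). Their limiting distribution then depends on a local parameter $\gamma$, which records second-stage effects of order $n^{-1/2}$.

Laber et al. (2011) bound the estimation error by its supremum and infimum over $\gamma$, and spend error probability $\alpha/2$ on each bound. The resulting adaptive confidence interval (ACI) is conservative when second-stage effects vanish. They conjecture that this cannot be remedied without a loss elsewhere.

The $\gamma$ that attains the supremum changes from sample to sample, whereas a generative model has only one $\gamma$. This suggests the question studied here: *which generative model is worst for coverage, and what critical value does it require?* The answer is not apparent even for a single maximum, because breaking a tie lowers the error probability in one tail and raises it in the other. A first-stage treatment effect is a difference of maxima, so it is neither convex nor concave.

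The closest results concern the largest of several normal means. Saxena and Tong (1969) showed that equal means are least favorable for a symmetric interval when the estimates are independent with a common variance. Dudewicz and Tong (1971) optimized over asymmetric intervals. Chen and Tsai (1980) allowed a common correlation; see also Chen et al. (1978). Fang and Santos (2019) proved local size control for one-sided tests of functionals with convex derivatives. We know of no determination of the two-sided worst case for a general covariance matrix or for a difference of maxima. Q-learning requires both.

Other work obtains coverage at each fixed nonregular distribution. The methods include the $m$-out-of-$n$ bootstrap (Chakraborty et al. 2013), online estimation (Luedtke and van der Laan 2016), smoothing (Whitehouse et al. 2026) and empirical likelihood (Namkoong 2026). Our concern is the minimum coverage over nearby distributions.

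Section 2 answers the question for two-stage Q-learning. Section 3 gives the underlying Gaussian inequality, Section 4 treats a basic trial design, and Section 5 discusses limitations. Proofs are in the supplement.

## 2 Two stages of treatment

We observe $n$ independent trajectories $(H_1,A_1,Y_1,H_2,A_2,Y_2)$ with law $P$ and empirical measure $\mathbb P_n$. Here $H_j$ is the history, $A_j$ the treatment and $Y_j$ the outcome at stage $j$, with $A_2\in\{1,\dots,K\}$.

The working models are $B_1^\top\beta_1$ and $B_2(a)^\top\beta_2$, where $B_1$ is a feature vector of $(H_1,A_1)$ and $B_2(a)\in\mathbb R^p$ is one of $(H_2,a)$. Neither model need be correct. Put $B_2=B_2(A_2)$, $\Sigma_j=PB_jB_j^\top$, and
$$\beta_2^*=\Sigma_2^{-1}PB_2Y_2,\qquad \tilde Y^*=Y_1+\max_aB_2(a)^\top\beta_2^*,\qquad \beta_1^*=\Sigma_1^{-1}PB_1\tilde Y^*.$$
The target is $\theta=c^\top\beta_1^*=Pw\tilde Y^*$, where $w=c^\top\Sigma_1^{-1}B_1$ is the patient's *weight*. Write $w^\pm=\max(\pm w,0)$. Hats denote plug-in estimators, so $\hat\theta$ is the Q-learning estimator.

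Let $\pi_b$ be the rule that maximizes $B_2(a)^\top b$, with ties broken by the lexicographic order of the feature vectors. Let $\Pi=\{\pi_b:b\in\mathbb R^p\}$. Applying $\pi\in\Pi$ to patients of positive weight and $\rho\in\Pi$ to patients of negative weight gives
$$\hat\theta_{\pi\rho}=\mathbb P_n\hat wY_1+(\hat m^+_\pi-\hat m^-_\rho)^\top\hat\beta_2,\qquad\text{where } m^\pm_\pi=Pw^\pm B_2(\pi).$$
Then $\hat\theta=\max_\pi\min_\rho\hat\theta_{\pi\rho}$. Let $\Omega$ be the covariance matrix of
$$\psi=\begin{pmatrix}w(\tilde Y^*-B_1^\top\beta_1^*)\\ \Sigma_2^{-1}B_2(Y_2-B_2^\top\beta_2^*)\end{pmatrix}.$$
Define $k(m,m')=(1,(m-m')^\top)^\top$, $\sigma(m,m')=\|\Omega^{1/2}k(m,m')\|$ and $\sigma_{\pi\rho}=\sigma(m_\pi^+,m_\rho^-)$.

For a critical value $t$, we study the interval
$$\mathcal I(t)=\Big[\max_\pi\min_\rho\big(\hat\theta_{\pi\rho}-t\hat\sigma_{\pi\rho}/\sqrt n\big),\ \max_\pi\min_\rho\big(\hat\theta_{\pi\rho}+t\hat\sigma_{\pi\rho}/\sqrt n\big)\Big].$$
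Placing the standard error inside the optimization follows Chernozhukov et al. (2013). When the tied rules have equal standard errors, $\mathcal I(t)$ is asymptotically the ordinary Wald interval (Corollary 2.4).

Next we describe the ties. Let $M^\pm$ be the closure of $\{m^\pm_\pi:\pi\in\Pi\}$, and let $F^\pm$ be the set of maximizers of $m^\top\beta_2^*$ over $M^\pm$. Let $L^\pm$ be the smallest subspace that, almost surely on $\{w^\pm>0\}$, contains $B_2(a)-B_2(a')$ whenever $a$ and $a'$ are both optimal under $\beta_2^*$.

Call $P$ *separated* if $L^+\cap L^-=\{0\}$. This holds if all tied patients have weights of the same sign. It also holds if the first-stage arm determines the sign of $w$ and each arm has its own second-stage treatment coefficients.

Let $X$ be a standard Gaussian vector and put $Z(m,m')=k(m,m')^\top\Omega^{1/2}X/\sigma(m,m')$. For nonempty sets $E^\pm\subset M^\pm$, define
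$$\Psi(t;E^+,E^-)=\max\Big\{\sup_{m'\in E^-}\Pr\Big(\big|\sup_{m\in E^+}Z(m,m')\big|>t\Big),\ \sup_{m\in E^+}\Pr\Big(\big|\sup_{m'\in E^-}Z(m,m')\big|>t\Big)\Big\}.$$
The absolute value is outside the supremum, and only one argument of $Z$ varies inside each probability. Write $\Psi_P(t)=\Psi(t;F^+,F^-)$. For $\alpha\in(0,1)$, let $t_P$ solve $\Psi_P(t_P)=\alpha$ and let $z=\Phi^{-1}(1-\alpha/2)$.

We work with a class $\mathcal P$ of distributions satisfying the following assumptions.

**(A1)** There is a constant $C$ such that, throughout $\mathcal P$, the feature vectors have norm at most $C$, $PY_j^4\le C$, $\Sigma_j\succeq C^{-1}I$, and every $\sigma_{\pi\rho}\ge C^{-1}$.

**(A2)** The true and estimated weights of the first patient satisfy
$$\lim_{\epsilon\downarrow0}\limsup_n\sup_{P\in\mathcal P}P(|w|\le\epsilon,\ \hat w\ne w)=0.$$

**(A3)** The tuning sequence satisfies $\lambda_n\to\infty$ and $\kappa_n:=(\lambda_n/n)^{1/2}\to0$.

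Assumption (A2) holds if $w$ is uniformly bounded away from zero, if it has a uniformly bounded density, or if the first-stage model is saturated.

The local alternative $P_{n,\gamma}$ is obtained from $P$ by adding $B_2^\top\gamma/\sqrt n$ to $Y_2$. It shifts $\beta_2^*$ by $\gamma/\sqrt n$. In coverage statements, $\theta$ is evaluated at the distribution generating the data.

**Theorem 2.1 (Least favorable local alternative).** *Assume (A1)–(A2), and fix $P\in\mathcal P$ and $t>0$.*

1. *For every $\gamma$, $\ \limsup_nP_{n,\gamma}(\theta\notin\mathcal I(t))\le\Psi_P(t)$.*
2. *If $P$ is separated, then $\sup_\gamma\liminf_nP_{n,\gamma}(\theta\notin\mathcal I(t))=\Psi_P(t)$.*

The supremum is approached along rays that preserve all ties of one sign and break all ties of the other. At a separated $P$, therefore, no critical value below $t_P$ is valid under all local alternatives.

To estimate $t_P$, retain the vectors $\hat m^\pm_\pi$ whose inner product with $\hat\beta_2$ is within $\kappa_n$ of the largest, separately for each sign. This is moment selection in the sense of Andrews and Soares (2010). Compute $\hat\Psi$ from the two retained sets and $\hat\Omega$, and let $\hat t$ solve $\hat\Psi(\hat t)=\alpha$.

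**Theorem 2.2 (Uniform validity).** *Under (A1)–(A3),*
$$\liminf_n\inf_{P\in\mathcal P}P\big(\theta\in\mathcal I(\hat t)\big)\ge1-\alpha.$$
*Moreover, $\hat t\to t_P$ in probability under $P_{n,\gamma}$, for each fixed $P$ and $\gamma$.*

The next result identifies the models in which no correction is needed.

**Corollary 2.3.** *Assume (A1)–(A2).*

1. *If $\dim L^+\le1$ and $\dim L^-\le1$, then $t_P=z$. If either dimension exceeds one and $\Omega$ is nonsingular, then $t_P>z$.*
2. *Suppose that, for each $P\in\mathcal P$, the differences $B_2(a)-B_2(a')$ lie on one line through the origin when $w>0$, and on one such line when $w<0$. Then $\liminf_n\inf_{\mathcal P}P(\theta\in\mathcal I(z))\ge1-\alpha$.*

**Corollary 2.4.** *Assume (A1)–(A2), and suppose that $\sigma(\cdot,\cdot)$ equals a constant $\sigma$ on $F^+\times F^-$.*

1. *Under $P_{n,\gamma}$, the endpoints of $\mathcal I(t)$ are $\hat\theta\pm t\sigma/\sqrt n+o_P(n^{-1/2})$. Theorem 2.1 also holds for the Wald interval $\hat\theta\pm t\hat\sigma_{\hat\pi\hat\pi}/\sqrt n$, where $\hat\pi=\pi_{\hat\beta_2}$.*
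2. *Suppose in addition that $K=2$, $P$ is separated, $L^++L^-\ne\{0\}$, $\Omega$ is nonsingular, and the assumptions of Laber et al. (2011, Theorem 2.2) hold. Then under $P$, the ratio of the length of $\mathcal I(\hat t)$ to that of the ACI converges in probability to a constant below one.*

In the setting of part 2, the ACI can be shortened with no loss of asymptotic validity.

## 3 Extending the result to general differences of maxima

Let $X$ be standard Gaussian in $\mathbb R^d$. For a function $g$ and a nonempty set $\Gamma$ of unit vectors, write
$$\tau_t(g)=\Pr(|g(X)|>t),\qquad h_\Gamma(x)=\sup_{u\in\Gamma}u^\top x.$$
As in the construction of the ACI, suppose that a statistic lies between a Gaussian infimum and a Gaussian supremum. The union bound adds the tail probabilities of the two bounds. For a 1-Lipschitz statistic, the larger of their two-sided tail probabilities suffices.

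**Theorem 3.1 (Gaussian comparison).** *Let $\Gamma$ and $\Lambda$ be sets of unit vectors with a common element. Let $g$ be 1-Lipschitz, with*
$$\inf_{v\in\Lambda}v^\top x\le g(x)\le\sup_{u\in\Gamma}u^\top x\quad\text{for all }x.$$
*Then, for every $t>0$,*
$$\tau_t(g)\le\max\{\tau_t(h_\Gamma),\tau_t(h_\Lambda)\}.$$
*Furthermore, $\tau_t(h_\Gamma)$ is nondecreasing in $\Gamma$. It equals $2\Phi(-t)$ if $\Gamma$ has at most two elements, and is larger otherwise.*

The following consequence is exact for normal data. It describes, for example, the limiting comparison of the best regimes in two finite collections, with any number of stages.

**Corollary 3.2.** *Let $(\hat\xi_i)$ and $(\hat\zeta_j)$ be finitely many jointly normal variables with means $(\xi_i)$, $(\zeta_j)$ and any known covariance matrix. Suppose $\sigma_{ij}=\operatorname{sd}(\hat\xi_i-\hat\zeta_j)>0$, and let $Z_{ij}$ be this difference, centered and standardized. Consider the interval for $\max_i\xi_i-\max_j\zeta_j$ with endpoints $\max_i\min_j(\hat\xi_i-\hat\zeta_j\pm t\sigma_{ij})$. The supremum of its noncoverage probability over all means is*
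$$\max\Big\{\max_j\Pr\big(|\max_iZ_{ij}|>t\big),\ \max_i\Pr\big(|\max_jZ_{ij}|>t\big)\Big\}.$$

Taking a single $\hat\zeta=0$ extends the result of Saxena and Tong (1969) to every covariance matrix.

**Remark 3.3.** Let $\mathcal C\ne\mathbb R^d$ be a closed convex cone with nonempty interior. The signed distance to its boundary is $h_\Gamma$, where $\Gamma$ consists of the unit vectors in the polar cone. For $\xi\in\partial\mathcal C$, Theorem 3.1 applies to $g(x)=h_\Gamma(\xi+x)$ with $\Lambda=\Gamma$. Hence the vertex is least favorable for the Gaussian likelihood ratio test of $\xi\in\partial\mathcal C$. This is the limiting problem behind the two-sided interval of Namkoong (2026) for the best policy value.

## 4 A basic two-stage trial

Consider a trial that randomizes patients between two initial treatments, and re-randomizes the nonresponders in each arm between two options. The target is the difference between the arms in a first-stage model with no interactions. The second-stage model has one treatment effect per arm. By Corollary 2.3, $\mathcal I(z)$ is uniformly valid over any class satisfying (A1)–(A2). The variances, response rates and randomization probabilities may all be unequal, and no pretest or resampling is needed.

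For an explicit comparison, suppose both randomizations are balanced, everyone is re-randomized among $K$ options, and $Y_1=0$. Fit cell means, and let the cells have a common variance. When all options are tied, $Z_{ij}=(X_i-X_j')/\sqrt2$ for independent standard normal variables $X_i,X_j'$. By Corollary 2.4, the worst local coverage of the ordinary Wald interval is exactly
$$\int\big\{\Phi(y+\sqrt2t)^K-\Phi(y-\sqrt2t)^K\big\}\,d\Phi(y).$$
For $K=2$ this is $2\Phi(t)-1$, so $1.96$ is the sharp 95% critical value. The limiting upper bound used by the ACI is $\max_{ij}Z_{ij}$, whose 97.5% point is about 25% larger.

The model with no second-stage effects is not the worst one here. For $K=2$, the four variables $Z_{ij}$ are a rearrangement of $\max_{ij}Z_{ij}$, $\min_{ij}Z_{ij}$, $\max_i\min_jZ_{ij}$ and $\min_i\max_jZ_{ij}$. By symmetry, the noncoverage probability at $\gamma=0$ is therefore
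$$2\alpha-\Pr\big(|\max_{ij}Z_{ij}|>z\big),$$
which is below $\alpha$ by Theorem 3.1.

## 5 Discussion

The cost of nonregularity for a two-sided interval is governed by the ties of each sign separately. One direction of ties on each side leaves the critical value unchanged.

Sharpness is proved only for separated models and within the family $\mathcal I(t)$. Without separation the interval remains valid, but it ignores cancellation between the two signs, which the ACI can exploit. We do not claim that it is shorter than the ACI outside the setting of Corollary 2.4. With many ties, unequal critical values at the two endpoints can give shorter intervals, as in Dudewicz and Tong (1971).

With a few categorical tailoring variables, the interval can be computed by enumerating rules and simulating a Gaussian vector. Continuous tailoring variables make the enumeration expensive. We have not studied small-sample performance.

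# Supplement

## S1 Proofs of the Gaussian results

Fix $t>0$, and write $\tau=\tau_t$ and $\tau_0=2\Phi(-t)$. Let $\mu$ denote standard Gaussian measure in any dimension, and let $A^s$ be the open $s$-neighborhood of a Borel set $A$. The Gaussian isoperimetric inequality (Sudakov and Tsirelson 1974; Borell 1975) states that
$$\mu(A^s)\ge\Phi\big(\Phi^{-1}(\mu(A))+s\big).\tag{1}$$
Consequently, sets $A,B$ of positive measure at distance at least $s>0$ satisfy
$$\Phi^{-1}(\mu(A))+\Phi^{-1}(\mu(B))\le-s.\tag{2}$$
Put $g^*(x)=-g(-x)$, so that $\tau(g^*)=\tau(g)$. The symbol $\ell$ always denotes a linear function with unit gradient, so $\tau(\ell)=\tau_0$.

### S1.1 The comparison inequality

*Proof of Theorem 3.1.* Let $\ell(x)=u_0^\top x$ with $u_0\in\Gamma\cap\Lambda$. At each point, $(g\vee\ell,g\wedge\ell)$ is a rearrangement of $(g,\ell)$. Hence
$$\tau(g)+\tau_0=\tau(g\vee\ell)+\tau(g\wedge\ell).$$
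By Lemma S2, one term on the right is at most $\tau_0$. So $\tau(g)$ is at most the other term. Since $\ell\le g\vee\ell\le h_\Gamma$ and $\ell\le(g\wedge\ell)^*\le h_\Lambda$, Lemma S1 gives the inequality. It also gives the remaining claims, monotonicity following by applying it to $h_{\Gamma'}$ for $\Gamma'\subset\Gamma$. ∎

*Proof of Corollary 3.2.* Let $\theta=\max_i\xi_i-\max_j\zeta_j$. The interval misses $\theta$ exactly when $|g|>t$, where
$$g=\max_i\min_j\{Z_{ij}+(\xi_i-\zeta_j-\theta)/\sigma_{ij}\}.$$
This is a 1-Lipschitz function of a standard Gaussian vector. If $i_0,j_0$ index the largest means, then $\min_jZ_{i_0j}\le g\le\max_iZ_{ij_0}$, and Theorem 3.1 gives the upper bound. To approach it, make the means in one collection equal, and send all but one mean in the other collection to $-\infty$. ∎

**Lemma S1.** *If $g$ is 1-Lipschitz and $g^*\le g\le h_\Gamma$, then $\tau(g)\le\tau(h_\Gamma)$. Also, $\tau(h_\Gamma)\ge\tau_0$, with equality exactly when $\Gamma$ has at most two elements.*

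The hypothesis $g^*\le g$ holds whenever $g$ dominates a linear function.

*Proof.* For any $\ell$, sort the values of $g,g^*,\ell$ at each point. The largest is $g\vee\ell$ and the smallest is $(g\vee\ell)^*$. The median $f$ is odd and 1-Lipschitz. Therefore
$$2\tau(g\vee\ell)-2\tau(g)=\tau_0-\tau(f).\tag{3}$$
Let $A=\{f>t\}$. Then $A^t\subset\{f>0\}$, which has measure at most $1/2$. By (1), $\tau(f)=2\mu(A)\le\tau_0$. Thus $\tau(g\vee\ell)\ge\tau(g)$.

Apply this step repeatedly along a countable dense subset of $\Gamma$. The hypotheses are preserved, and the functions increase to $h_\Gamma$. Positive homogeneity gives $\Pr(|h_\Gamma(X)|=t)=0$, so we may pass to the limit. This proves the first claim.

If $g=\ell_1$, then $f=\ell_1$, and (3) gives $\tau(\ell_1\vee\ell)=\tau_0$. Now take $g=\ell_1\vee\ell_2$ and $\ell=\ell_3$, with the three functions distinct. A point of norm at most $t$ cannot satisfy $\ell_i\ge t$ for two indices. Hence $A^t$ misses a ball about the origin. If $A$ is nonempty, $\{f>0\}$ is a nonempty open cone, and so $\mu(A^t)<1/2$. In either case $\tau(f)<\tau_0$. By (3) and the first claim, $\tau(h_\Gamma)>\tau_0$ whenever $\Gamma$ has at least three elements. ∎

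### S1.2 Reduction to the plane

We first record some planar geometry. Let $D_R$ be the centered disc of radius $R$ and let $H=\{x_1>t\}$. The set $H$ meets the centered circle of radius $r$ in an arc of half-angle $\eta(r)=\arccos(\min\{1,t/r\})$.

On $\mathcal D=\{(r,r'):|r-r'|<2t<r+r'\}$, define
$$\omega(r,r')=\arccos\frac{r^2+r'^2-4t^2}{2rr'}.$$
Points at radii $r,r'$ are at least $2t$ apart exactly when the angle between them is at least $\omega(r,r')$.

Suppose nonempty subsets of these two circles are at distance at least $2t$ and have angular measures $2a$ and $2b$. Their radial projections leave two disjoint arcs of length $\omega(r,r')$ uncovered. Thus
$$a+b\le\pi-\omega(r,r').\tag{4}$$
When $r=r'>t$, the right side is $2\eta(r)$.

**Lemma S2.** *If $g$ is 1-Lipschitz, then $\min\{\tau(g\vee\ell),\tau(g\wedge\ell)\}\le\tau_0$.*

*Proof.* Take $\ell(x)=x_1$, adding an unused coordinate if necessary so that $d\ge2$. The open sets $A=\{g>t\}$ and $B=\{g<-t\}$ are at distance at least $2t$. With $H=\{x_1>t\}$,
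$$\tau(g\vee\ell)=\mu(A\cup H)+\mu(B\cap(-H)),\qquad \tau(g\wedge\ell)=\mu(A\cap H)+\mu(B\cup(-H)).\tag{5}$$
The claim is immediate if $A$ or $B$ is empty. The two quantities sum to $\mu(A)+\mu(B)+\tau_0$, so we may also assume $\mu(A)+\mu(B)>\tau_0$.

We use the symmetrization of Ehrhard (1983). Let $A_s,B_s$ be the sections at $x_1=s$, and replace $A,B$ by
$$\{(s,y)\in\mathbb R^2:y>-\Phi^{-1}(\mu(A_s))\},\qquad\{(s,y)\in\mathbb R^2:y<\Phi^{-1}(\mu(B_s))\}.$$
These sets are open by Fatou's lemma, and the measures in (5) are unchanged. For $|s-s'|<2t$, the original sections $A_s,B_{s'}$ are at distance at least $\{4t^2-(s-s')^2\}^{1/2}$. By (2), the same holds for the new sections. The new sets are therefore at distance at least $2t$.

Each of $A$, $B$ and $A\cap H$ is now a union of vertical half-lines. Each therefore meets every centered circle whose radius exceeds its distance from the origin.

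By symmetry, suppose that $B$ is at least as far from the origin as $A$. Let $R\in[t,\infty]$ be the distance from the origin to $A\cap H$. The sets $A\cap H$ and $B\cup(-H)$ are at distance at least $2t$, and both meet every circle of radius $r>R$. By (4), their total measure outside $D_R$ is at most $2\mu(H\setminus D_R)$. Hence
$$\tau(g\wedge\ell)\le\mu(B\cap D_R)+\mu(H\cap D_R)+2\mu(H\setminus D_R).$$
By Lemma S3, the right side is at most $2\mu(H)=\tau_0$. ∎

**Lemma S3.** *Let $A,B\subset\mathbb R^2$ be nonempty open sets at distance at least $2t$, with distances $d_A\le d_B$ from the origin. Suppose each set meets every centered circle of radius greater than its distance from the origin. If $\mu(A)+\mu(B)>2\mu(H)$, then*
$$\mu(B\cap D_R)\le\mu(H\cap D_R)\qquad\text{for all }R\le\infty.$$

*Proof.* We symmetrize the sets inside $D_R$, extend them outside $D_R$, and apply (2) as $R$ varies.

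Let $2a(r)$ and $2b(r)$ be the angular measures of $A$ and $B$ at radius $r$. Both functions are lower semicontinuous. Put $\nu(dr)=\pi^{-1}re^{-r^2/2}dr$, $N(R)=\nu((R,\infty))$, and
$$I_A(R)=\int_0^R(a-\eta)\,d\nu,\qquad I_B(R)=\int_0^R(b-\eta)\,d\nu.$$
We must show that $I_B\le0$. This is clear for $R\le d_B$.

Since $d_A+d_B\ge2t$, we have $d_B\ge t$, and (4) gives $a+b\le2\eta$ on $(d_B,\infty)$. Therefore
$$I_A(R)+I_B(R)\ge I_A(\infty)+I_B(\infty)>0\qquad(R\ge d_B).\tag{6}$$

*Step 1: monotonicity of $\omega$.* Define $\chi\in(0,\pi)$ by $\cos\chi=(r'^2+4t^2-r^2)/(4tr')$. Differentiation and the law of sines give $\partial_2\omega(r,r')=-\cot\chi/r'$. This increases with $r$, so
$$\partial_1\partial_2\omega>0\quad\text{on }\mathcal D.\tag{7}$$
Also, $\eta'(v)=-\partial_2\omega(v,v)$. Hence $v\mapsto\omega(r,v)+\eta(v)$ is nonincreasing for $v\ge r$ with $(r,v)\in\mathcal D$.

*Step 2: admissible extensions.* For $R\ge d_B$, let $J_A(R)$ be the open interval $(\max\{d_A,R-2t\},R)$, and set
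$$e_A(R)=\max\Big\{-\eta(R),\ \sup_{r\in J_A(R)}\big[a(r)+\omega(r,R)+\eta(R)-\pi\big]\Big\}.$$
Define $J_B$ and $e_B$ in the same way. Both $e_A$ and $e_B$ are lower semicontinuous, and $e_B(d_B)=-\eta(d_B)$.

For $R>d_B$, letting $r\uparrow R$ shows that the supremum is at least $a(R)-\eta(R)$. It therefore equals $e_A(R)$. Likewise $e_B(R)$ equals its supremum, and
$$e_B(R)\ge b(R)-\eta(R).\tag{8}$$
For $r\in J_A(R)$ and $r'\in J_B(R)$, (4) bounds the sum of the two bracketed expressions by
$$\omega(r,R)+\omega(R,r')-\omega(r,r')-\omega(R,R).$$
This is nonpositive by (7), since $[r,R]\times[r',R]\subset\mathcal D$. Thus $e_A+e_B\le0$ for $R>d_B$. By lower semicontinuity, the same holds at $d_B$.

It follows that
$$\mathcal E=\{(R,\epsilon):R\ge d_B,\ e_A(R)\le\epsilon\le-e_B(R)\}$$
is closed, and that its fiber over each $R$ is a nonempty subinterval of $[-\eta(R),\eta(R)]$. The set $\mathcal E$ is connected, because a partition into two nonempty closed sets would project to such a partition of $[d_B,\infty)$.

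*Step 3: the extended sets.* Fix $(R,\epsilon)\in\mathcal E$. Let $A'$ consist of open arcs centered at angle $0$, with half-angle $a(r)$ at radii $0<r<R$ and $\eta(r)+\epsilon$ at radii $r>R$. Let $B'$ consist of open arcs centered at angle $\pi$, with corresponding half-angles $b(r)$ and $\eta(r)-\epsilon$.

We claim that $A'$ and $B'$ are at distance at least $2t$. Consider nonempty arcs of $A'$ and $B'$ at radii $r,r'$ with $|r-r'|<2t$. Then $r>d_A$ and $r'>d_B$, so $(r,r')\in\mathcal D$. We need their half-angles to sum to at most $\pi-\omega(r,r')$.

If both radii are below $R$, this is (4). If both exceed $R$, it is (4) applied to $H$ and $-H$. If $r<R<r'$, then $r\in J_A(R)$, and Step 1 gives
$$\epsilon\ge a(r)+\omega(r,R)+\eta(R)-\pi\ge a(r)+\omega(r,r')+\eta(r')-\pi,$$
which is the required inequality. The case $r'<R<r$ follows in the same way from $-\epsilon\ge e_B(R)$.

*Step 4: connectedness.* The functions
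$$f_A=\mu(A')-\mu(H)=I_A(R)+\epsilon N(R),\qquad f_B=\mu(B')-\mu(H)=I_B(R)-\epsilon N(R)$$
are continuous on $\mathcal E$. At least one is positive by (6), and they cannot both be positive by (2). Hence the relatively open sets $\{f_A>0\}$ and $\{f_B>0\}$ partition $\mathcal E$.

At the point $(d_B,\eta(d_B))\in\mathcal E$ we have $f_B\le0$. By connectedness, $f_B\le0$ throughout $\mathcal E$. Taking $\epsilon=-e_B(R)$ and using (8) yields
$$I_B(R)+\{b(R)-\eta(R)\}N(R)\le0\qquad(R>d_B).$$
Almost everywhere, the left side has the sign of the derivative of the locally absolutely continuous function $I_B/N$. That function is therefore nonincreasing on $[d_B,\infty)$. It is nonpositive at $d_B$, so $I_B\le0$. ∎

## S2 Proofs of the results for Q-learning

We first note the continuity properties of $\Psi$. The variable $|h_\Gamma(X)|$ is the product of $\|X\|$ and an independent variable in $[0,1]$ that is not almost surely zero. So $\tau_t(h_\Gamma)$ is continuous and strictly decreasing in $t>0$.

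Also, $|h_\Gamma(x)-h_{\Gamma'}(x)|\le\|x\|d_H(\Gamma,\Gamma')$, where $d_H$ is Hausdorff distance. Hence $\tau_t(h_\Gamma)$ is jointly continuous in $(t,\Gamma)$. The nonempty closed subsets of the sphere form a compact space, so this continuity is uniform for $t$ in compact subsets of $(0,\infty)$.

The functions $\Psi$ are therefore equicontinuous on such sets and strictly decreasing. By Theorem 3.1, they are nondecreasing in $E^\pm$ and lie between $2\Phi(-t)$ and $\Pr(\|X\|>t)$. In particular, $t_P$ and $\hat t$ are well defined.

### S2.1 Approximation of the statistic

The interval $\mathcal I(t)$ covers $\theta$ exactly when $|S_n|\le t$, where
$$S_n=\max_\pi\min_\rho T_{\pi\rho},\qquad T_{\pi\rho}=\sqrt n(\hat\theta_{\pi\rho}-\theta)/\hat\sigma_{\pi\rho}.$$
Singular design matrices and zero standard errors have vanishing probability and are ignored.

Define the regrets $r^\pm(m)=\max_{\tilde m\in M^\pm}(\tilde m-m)^\top\beta_2^*$. For any sequence satisfying (A3), put
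$$E_n^+=\{m\in M^+:r^+(m)<\kappa_n/4\},\qquad E_n^-=\{m\in M^-:r^-(m)<\kappa_n/2\},$$
$$g_n(X)=\sup_{m\in E_n^+}\inf_{m'\in E_n^-}\Big\{Z(m,m')+\sqrt n\,\frac{r^-(m')-r^+(m)}{\sigma(m,m')}\Big\}.$$
Write $\Psi_n(t)=\Psi(t;E_n^+,E_n^-)$. Along a sequence $P_n$, all these quantities are evaluated at $P_n$.

**Lemma S4.** *Along any sequence $P_n\in\mathcal P$, the bounded Lipschitz distance between the laws of $S_n$ and $g_n(X)$ tends to zero. If $t_n$ stays in a compact subset of $(0,\infty)$, then*
$$P_n(|S_n|>t_n)\le\Psi_n(t_n)+o(1).\tag{9}$$

*Proof.* Let $\mathbb G_n=\sqrt n(\mathbb P_n-P_n)$. Let $V_n$ stack $\sqrt n\,\mathbb P_n\hat w(\tilde Y^*-B_1^\top\beta_1^*)$ and $\sqrt n(\hat\beta_2-\beta_2^*)$. The normal equations and (A1) give
$$V_n=\mathbb G_n\psi+o_P(1),\qquad\hat\Omega=\Omega+o_P(1),\qquad\sup|\hat w-w|=O_P(n^{-1/2}).$$
Apply Lyapunov's theorem along subsequences on which $\Omega$ converges. It shows that the bounded Lipschitz distance between the laws of $V_n$ and $\Omega^{1/2}X$ tends to zero.

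Put $\Delta_\pi=\max_aB_2(a)^\top\beta_2^*-B_2(\pi)^\top\beta_2^*$, and $r^\pm_\pi=r^\pm(m^\pm_\pi)=P_nw^\pm\Delta_\pi$. Since $\mathbb P_n\hat wB_1^\top\beta_1^*=\theta$, we have the identity
$$\sqrt n(\hat\theta_{\pi\rho}-\theta)=k(\hat m^+_\pi,\hat m^-_\rho)^\top V_n+\sqrt n(r^-_\rho-r^+_\pi)+R^-_\rho-R^+_\pi,\tag{10}$$
where $R^\pm_\pi=\mathbb G_nw^\pm\Delta_\pi+\sqrt n\,\mathbb P_n(\hat w^\pm-w^\pm)\Delta_\pi$.

Each set $\{\pi_b=a\}$ is a Boolean combination of boundedly many half-spaces in the features. The classes $\{w^\pm B_2(\pi)\}$ and $\{w^\pm\Delta_\pi\}$ are therefore bounded and of VC type, uniformly in $n$. For such a class, scaled to have envelope one and with uniform entropy integral $J$, Theorem 2.1 of van der Vaart and Wellner (2011) gives
$$E\sup_{P_nf^2<\delta^2}|\mathbb G_nf|\lesssim J(\delta)+\frac{J(\delta)^2}{\delta^2\sqrt n},\qquad 0<\delta<1.$$
It follows that $\hat m^\pm_\pi-m^\pm_\pi=O_P(n^{-1/2})$ and $R_\pi^\pm=O_P(1)$, uniformly in $\pi$. It also follows that the first term of $R^\pm_\pi$ is $o_P(1)$ uniformly over $r^\pm_\pi\le\kappa_n$.

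On the event $\sup|\hat w-w|<\epsilon$, the absolute value of the second term is at most
$$O_P(1)\Big[\epsilon^{-1}\mathbb P_nw^\pm\Delta_\pi+\mathbb P_n1\{|w|\le\epsilon,\ \hat w\ne w\}\Big].$$
Let $n\to\infty$ and then $\epsilon\downarrow0$, using (A2). We obtain $R^\pm_\pi=o_P(1)$ uniformly over $r^\pm_\pi\le\kappa_n$.

Let $\pi^*=\pi_{\beta_2^*}$. By (10), $\min_\rho T_{\pi^*\rho}\ge-O_P(1)$, whereas $T_{\pi\pi^*}\to-\infty$ in probability, uniformly over $r^+_\pi\ge\kappa_n/4$. For the remaining $\pi$, we have $T_{\pi\pi^*}\le O_P(1)$, whereas $T_{\pi\rho}\to\infty$ uniformly over $r^-_\rho\ge\kappa_n/2$. With probability tending to one, $S_n$ is therefore unchanged by restricting to $m^+_\pi\in E_n^+$ and $m^-_\rho\in E_n^-$. These vectors are dense in $E_n^\pm$.

Uniformly over these pairs, $|T_{\pi\rho}-T^0_{\pi\rho}|\le o_P(1)(1+|T^0_{\pi\rho}|)$, where
$$T^0_{\pi\rho}=\{k(m^+_\pi,m^-_\rho)^\top V_n+\sqrt n(r^-_\rho-r^+_\pi)\}/\sigma_{\pi\rho}.$$
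For $\epsilon<1$, the maps $y\mapsto y\pm\epsilon(1+|y|)$ are increasing and continuous, so they commute with suprema and infima. Moreover, $\sup\inf T^0_{\pi\rho}$ is a uniformly Lipschitz function of $V_n$ that vanishes at zero. Hence $S_n=\sup\inf T^0_{\pi\rho}+o_P(1)$, which proves the first claim.

Finally, $g_n$ is 1-Lipschitz and
$$\inf_{m'\in E_n^-}Z(m^+_{\pi^*},m')\le g_n(X)\le\sup_{m\in E_n^+}Z(m,m^-_{\pi^*}).$$
Theorem 3.1 gives $\tau_t(g_n)\le\Psi_n(t)$ for all $t$. Equicontinuity of $\Psi_n$ then gives (9). ∎

### S2.2 The tied rules

Call a point of $F^\pm$ *exposed* if it is the unique maximizer over $F^\pm$ of some linear function.

**Lemma S5.** *Exposed points are dense in $F^\pm$, and $F^\pm-F^\pm$ spans $L^\pm$. Consequently, $F^\pm$ has at most two points exactly when $\dim L^\pm\le1$.*

*Proof.* We treat the positive sign and use the following elementary fact. Suppose each random variable $\xi_j$ is pointwise either zero or at least $\delta$, where $\delta$ is a fixed positive random variable. Then $Pw^+\xi_j\to0$ implies $Pw^+1\{\xi_j>0\}\to0$.

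Call $b$ *generic* if, almost surely, distinct vectors $B_2(a)$ have distinct inner products with $b$. For any $b$, Fubini's theorem shows that $b+(\epsilon,\epsilon^2,\dots,\epsilon^p)^\top$ is generic for almost every $\epsilon$. As $\epsilon\downarrow0$, the feature vector that it selects converges pointwise to $B_2(\pi_b)$. Thus every $m\in F^+$ is a limit of vectors $m^+_{\pi_{b_j}}$ with $b_j$ generic.

Let $G$ be the closure of the set of vectors $Pw^+B_2(\pi)$, where $\pi$ ranges over all measurable rules that select optimal treatments. Let $\pi_j'$ maximize $B_2(a)^\top b_j$ among the optimal treatments. Its feature vector is the almost sure limit of that of $\pi_{\beta_2^*+\epsilon b_j}$ as $\epsilon\downarrow0$. So $m^+_{\pi_j'}\in F^+\cap G$.

The rules $\pi_j'$ and $\pi_{b_j}$ select the same features wherever $\Delta_{\pi_{b_j}}=0$. Since $Pw^+\Delta_{\pi_{b_j}}\to0$, the elementary fact gives $m^+_{\pi_j'}\to m$. In particular, $F^+\subset G$.

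Apply the same fact to the gaps in $B_2(a)^\top b_j$. It shows that $m^+_{\pi_j'}$ is the unique maximizer of $b_j^\top m$ over $G$. This proves density.

The construction also shows that $F^+$ and $G$ have the same support function at every generic $b$, and hence everywhere. So $b\perp F^+-F^+$ exactly when $b^\top m$ is constant on $G$. This holds exactly when $b\perp L^+$. The last assertion follows because a subset of a line has at most two exposed points. ∎

### S2.3 The main results

*Proof of Theorem 2.1.* For large $n$, the sequence $P_{n,\gamma}$ satisfies (A1) with a larger constant. It has the same weights and the same sets $M^\pm$ as $P$, so Lemma S4 applies. Its covariance matrix converges to $\Omega$.

Let $r_n^\pm$ and $r^\pm$ denote the regrets under $P_{n,\gamma}$ and $P$. By compactness, uniformly on $M^\pm$,
$$\sqrt n\,r_n^\pm(m)=\sqrt n\,r^\pm(m)+e^\pm_\gamma(m)+o(1),\qquad e^\pm_\gamma(m)=\max_{\tilde m\in F^\pm}(\tilde m-m)^\top\gamma.\tag{11}$$
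Hence $E_n^\pm$ eventually contains $F^\pm$ and converges to it in Hausdorff distance. Thus $\Psi_n\to\Psi_P$, and (9) proves part 1.

For part 2, we first show that $g_n$ converges pointwise to
$$g_\gamma(X)=\max_{m\in F^+}\min_{m'\in F^-}\Big\{Z(m,m')+\frac{e^-_\gamma(m')-e^+_\gamma(m)}{\sigma(m,m')}\Big\}.$$
For an upper bound on $g_n$, restrict the infimum to $F^-$ and discard the nonnegative term $\sqrt n\,r^+$ in (11). For a lower bound, restrict the supremum to $F^+$ and discard $\sqrt n\,r^-$. Both bounds converge to $g_\gamma$ by uniform continuity. By Lemma S4, $S_n$ converges in law to $g_\gamma(X)$.

Let $m_0'\in F^-$ be exposed by a vector $b$. Separation provides a $\gamma$ with $\gamma\perp L^+$ and $\gamma-b\perp L^-$. Then $e^+_\gamma=0$ on $F^+$, while $e^-_\gamma$ vanishes on $F^-$ only at $m_0'$. As $s\to\infty$,
$$g_{s\gamma}(X)\to\max_{m\in F^+}Z(m,m_0').\tag{12}$$
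The portmanteau theorem and Fatou's lemma give
$$\sup_\gamma\liminf_nP_{n,\gamma}(|S_n|>t)\ge\Pr\Big(\big|\max_{m\in F^+}Z(m,m_0')\big|>t\Big).$$
Lemma S5 and continuity extend this to every $m_0'\in F^-$.

Exchanging the roles of the signs yields the limit $\min_{m'\in F^-}Z(m_0,m')$. Its absolute value has the same law as $|\max_{m'\in F^-}Z(m_0,m')|$. Together with part 1, this proves part 2. ∎

*Proof of Theorem 2.2.* Take any sequence $P_n\in\mathcal P$. Estimated and true regrets differ uniformly by $O_P(n^{-1/2})=o_P(\kappa_n)$. With probability tending to one, the retained rules include all rules with regret below $\kappa_n/2$, and none with regret above $2\kappa_n$. Monotonicity and continuity of $\Psi$ then give $\hat\Psi\ge\Psi_n-o_P(1)$, uniformly on compact subsets of $(0,\infty)$.

Fix $\epsilon\in(0,1-\alpha)$, and let $t_n$ solve $\Psi_n(t_n)=\alpha+\epsilon$. Then $\hat t>t_n$ with probability tending to one. By (9), the noncoverage probability is at most $\alpha+\epsilon+o(1)$. Since $\epsilon$ and the sequence were arbitrary, uniform validity follows.

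Under $P_{n,\gamma}$, the two inclusions above and (11) show that the retained sets converge in probability to $F^\pm$. Thus $\hat\Psi(t)\to\Psi_P(t)$ in probability for each $t$. Strict monotonicity gives $\hat t\to t_P$. ∎

*Proof of Corollary 2.3.* If $\Omega$ is nonsingular, distinct values of $m-m'$ give distinct unit vectors $\Omega^{1/2}k/\sigma$, because the first coordinate of $k$ is one. Part 1 now follows from Lemma S5 and the last statement of Theorem 3.1.

In part 2, a rule orders the features of all patients of a given sign according to one of the two orientations of their line. So each of $M^\pm$ has at most two points. Hence $\Psi_n(z)=\alpha$, and (9) applies. ∎

*Proof of Corollary 2.4.* The quantities $\hat\sigma_{\pi\rho}$ are uniformly $O_P(1)$. With probability tending to one, rules with estimated regret above $\kappa_n$ therefore do not affect the endpoints of $\mathcal I(t)$. On the remaining pairs, which include $(\hat\pi,\hat\pi)$, we have $\hat\sigma_{\pi\rho}\to\sigma$ uniformly. This gives the expansion.

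For each small $\epsilon>0$, the Wald interval thus lies between $\mathcal I(t-\epsilon)$ and $\mathcal I(t+\epsilon)$ with probability tending to one. Continuity of $\Psi_P$ completes part 1.

For part 2, we use Theorems 2.1 and 2.2 of Laber et al. (2011). They state that the bounds of the ACI, and their bootstrap versions, converge in law to the supremum and infimum over $\gamma$ of the local limit of $\sqrt n(\hat\theta-\theta)$. Here that local limit is $\sigma g_\gamma(X)$.

The infimum has the law of the negative of the supremum, as follows by replacing $\gamma$ with $\gamma-\mathbb V_\infty$ in their formula (10) and using Gaussian symmetry. Since $\Omega$ is nonsingular, both have continuous, strictly increasing distribution functions. The ACI is thus asymptotically $\hat\theta\pm q\sigma/\sqrt n$, where $\Pr(\sup_\gamma g_\gamma(X)>q)=\alpha/2$.

By (12), its counterpart for the other sign, and Lemma S5, each supremum $h_\Gamma(X)$ appearing in $\Psi_P$ satisfies $\Pr(h_\Gamma(X)>q)\le\alpha/2$. At least one such $\Gamma$ has two or more elements, so $\Phi(-q)<\alpha/2$. Also $\Pr(h_\Gamma(X)<-q)\le\Phi(-q)$ for every $\Gamma$. Therefore
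$$\Psi_P(q)\le\alpha/2+\Phi(-q)<\alpha.$$
Hence $t_P<q$, and the ratio of lengths converges to $t_P/q<1$. ∎
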